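# THE SHARP NEIGHBORHOOD WIDTH FOR SUPERLINEAR CONVERGENCE OF A PREDICTOR–CORRECTOR SMOOTHING NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu and Chen proved that their smoothing Newton method for semidefinite programs of order $n$ with $m$ inequality constraints converges superlinearly, provided that the generalized Jacobian at the solution is nonsingular and the neighborhood width $\beta$ is at least of order $\sqrt{n+m}$. Under the same nonsingularity assumption, we show that the exact threshold is $\beta^2=1+2K$, where $K=\max_{0\le r\le n}\min\{r(n-r),\,m-r(r+1)/2\}$. Above it, the smoothing parameter converges with order exactly two. Below it, we construct a strictly feasible problem, and special starting points arbitrarily near its solution, for which every iteration multiplies the smoothing parameter by at least $1-O(K^{-1/2})$. This rate is sharp when $\beta$ is of order $\sqrt K$ and the matrix block is strictly complementary.

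2020 *Mathematics subject classification*: primary 90C22; secondary 90C33, 90C60.

*Keywords and phrases*: semidefinite programming, Fischer–Burmeister function, superlinear convergence, lower bound, periodic orbit.

## 1. Introduction

This paper concerns the semidefinite programming (SDP) problem with inequality constraints, together with its dual:

$$
\begin{aligned}
(P)\quad&\min\ C\bullet X &&\text{such that } A_i\bullet X\ge b_i,\ \ i=1,\dots,m,\quad X\succeq0,\\
(D)\quad&\max\ b^Ty &&\text{such that } S=C-\sum_{i=1}^m y_iA_i\succeq0,\quad y\ge0.
\end{aligned}\tag{1}
$$

The data are symmetric $n\times n$ matrices $C,A_i$ and a vector $b\in\mathbb R^m$. Strict complementarity can fail at a solution in two ways. The matrix $X+S$ may be singular, or an inequality may be *weakly active*, meaning that $y_i=A_i\bullet X-b_i=0$.

Newton-type methods respond to this failure in three ways. For the usual interior point methods it is an obstruction. On monotone linear complementarity problems, an example of Ye and Anstreicher [18] and a general theorem of Monteiro and Wright [13] show that superlinear convergence is lost. For squared smoothing Newton methods it is harmless, since nondegeneracy alone gives fast local convergence [4, 12, 16]. Between these lie the noninterior path-following methods of Burke and Xu [3], Chen and Tseng [5], and Kanzow and Nagel [10]. They keep the residual below $\beta\mu$, where $\mu$ is the smoothing parameter, and their local analyses use a sufficiently large width $\beta$.

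Wu and Chen [17] adapted the method of [10] to (1). Their Theorem 10 gives $\mu_{k+1}=o(\mu_k)$ without strict complementarity, provided that the solution is *regular* (its generalized Jacobian is nonsingular) and

$$\sqrt{\beta^2-1}>\kappa\sqrt{n+m}.\tag{2}$$

Here $\kappa$ bounds the variation of the smoothing function with $\mu$, and its best value is $\sqrt2$. We know of no earlier result showing that a condition such as (2) is necessary, or giving a lower bound for the asymptotic rate when it fails. The closest negative results, [13, 18], concern interior point methods. The recent polynomial bound of Dai, Diao, Liu and Zhang [7] is an upper bound for a different smoothing method.

In this paper, we determine how far (2) can be weakened. Put

$$K=K(n,m)=\max_{r\in\{0,\dots,n\}}\min\Big\{r(n-r),\ m-\frac{r(r+1)}2\Big\}.\tag{3}$$

If $\beta^2>1+2K$, then the smoothing parameter has Q-order exactly two along every sequence of iterates that accumulates at a regular solution (Theorem 9). If $1<\beta^2<1+2K$, then there is an example which satisfies all the other hypotheses of [17, Theorem 10] and has

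$$\mu_{k+1}\ge\max\{1/\beta,\ 1-c_0/\sqrt K\}\,\mu_k\quad\text{for all }k,$$

where $c_0$ depends only on the line search parameters (Theorem 10). For large $K$, the worst-case local iteration count therefore jumps at the threshold from $O(\log\log(1/\varepsilon))$ to $\Omega(\min\{n,\sqrt m\}\log(1/\varepsilon))$ as $\varepsilon\to0$. It also follows that (2), with $\kappa=\sqrt2$, is asymptotically exact when $n\ll m\ll n^2$. Theorem 11 gives an upper bound on the asymptotic rate at regular solutions with $X+S\succ0$. It matches the example when $\beta$ is of order $\sqrt K$.

The example depends on the parameters of the algorithm, and its starting points are specially chosen. We do not decide the case $\beta^2=1+2K$.

Our notation follows [17]. We write $S^n$ for the symmetric matrices of order $n$, and $S_B^{n+m}$ for the block diagonal matrices $\operatorname{diag}(X,y)$ with $X\in S^n$ and diagonal entries $y\in\mathbb R^m$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $|||\cdot|||$ is the Euclidean norm on a product space. The Lyapunov operator is $L_E[U]=EU+UE$.

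## 2. Regular solutions of the optimality conditions

For $W=\operatorname{diag}(X,y)$, let

$$G(W)=\operatorname{diag}\Big(C-\sum_iy_iA_i,\ (A_i\bullet X-b_i)_i\Big).$$

The linear part $\mathcal G$ of $G$ satisfies $Z\bullet\mathcal GZ=0$. For $Y=(W,D)\in S_B^{n+m}\times S_B^{n+m}$ and $T=(Y,\mu)$ with $\mu\in\mathbb R$, define

$$\phi(T)=W+D-(W^2+D^2+2\mu^2I)^{1/2},\qquad H(T)=\big(\phi(T),\,G(W)-D,\,\mu\big).\tag{4}$$

Then $H(T)=0$ if and only if $\mu=0$, $D=G(W)$, $W\succeq0$, $D\succeq0$ and $WD=0$. These are the optimality conditions for (1). The neighborhood used in [17] is

$$\mathcal N(\beta)=\{T:\ \mu>0,\ |||H(T)|||\le\beta\mu\}.$$

**DEFINITION 1.** A zero $T^*=(W^*,D^*,0)$ of $H$ is a *regular solution* if every element of Clarke's generalized Jacobian $\partial H(T^*)$ is invertible. Its *nullity* is $\ell=\dim\ker(W^*+D^*)$.

We write $W^*=\operatorname{diag}(X^*,y^*)$ and denote the matrix block of $D^*$ by $S^*$. Let $I_+=\{i:y_i^*>0\}$, and let $I_0$ be the set of weakly active indices.

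The next lemma combines Clarke's inverse function theorem [6, Theorem 7.1.1], the bound in [14, Proposition 3.1], and the theorem of Sun and Sun [15] that $A\mapsto(AA^T)^{1/2}$ is Lipschitz and strongly semismooth. The last of these is applied to $A=[W,\ D,\ \sqrt2\mu I]$.

**LEMMA 2.** [6, 14, 15] *On some neighborhood of a regular solution $T^*$, the mapping $H$ is one-to-one and Lipschitz, with a Lipschitz inverse. At the points of this neighborhood with $\mu>0$, the inverses $\nabla H(T)^{-1}$ are uniformly bounded, and*

$$H(T)-\nabla H(T)(T-T^*)=O(|||T-T^*|||^2).\tag{5}$$

We first bound the nullity by a dimension count of the kind used in [1].

**LEMMA 3.** *The nullity of a regular solution is at most $K(n,m)$.*

PROOF. Let $r=\operatorname{rank}X^*$. Let $\Pi$ be the orthogonal projector onto $\ker X^*\cap\ker S^*$, and let $\ell_0$ be its rank. Then $\ell=\ell_0+|I_0|$ and $\dim\ker S^*=r+\ell_0$. Fix a small $\tau>0$.

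Suppose that a nonzero $U\in S^n$ has its range in $\ker S^*$ and satisfies $A_i\bullet U=0$ for $i\in I_+$. Modify $T^*$ by adding $\tau\Pi$ to $X^*$ and $\tau$ to the entries of $D^*$ indexed by $I_0$. From this point, move a short distance in the direction $(Z,\mathcal GZ,0)$, where $Z=\operatorname{diag}(U,0)$. Both $W$ and $D$ remain positive semidefinite, their product remains zero, and $G(W)-D$ does not change. Thus $H$ is constant on a segment near $T^*$, contrary to Lemma 2. Hence

$$|I_+|\ge\frac{(r+\ell_0)(r+\ell_0+1)}2\ge\frac{r(r+1)}2+\ell_0.$$

Next suppose that a nonzero $v\in\mathbb R^m$ is supported on $I_+\cup I_0$ and that $\sum_iv_iA_i$ has its range in $\ker X^*$. Add $\tau\Pi$ to $S^*$ and $\tau$ to $y_i^*$ for $i\in I_0$. The choice $Z=\operatorname{diag}(0,v)$ gives the same contradiction. Hence

$$|I_+|+|I_0|\le\frac{r(r+1)}2+r(n-r).$$

These two inequalities and $|I_+|+|I_0|\le m$ give $\ell\le\min\{r(n-r),\,m-r(r+1)/2\}$. □

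Suppose now that $X^*+S^*\succ0$, so that $\ell=|I_0|$. All blocks of $\phi(W,G(W),\mu)$, except the scalar blocks indexed by $I_0$, are then analytic near $(W^*,0)$. Let $\mathcal L$ be the derivative of these analytic blocks with respect to $W$ at that point.

Choose a basis in which $X^*=\operatorname{diag}(X_1,0)$ and $S^*=\operatorname{diag}(0,S_2)$, where $X_1$ and $S_2$ are positive diagonal matrices. Write $Z=\operatorname{diag}(U,z)$, $\mathcal GZ=\operatorname{diag}(V,u)$. Differentiation of (4) shows that $\mathcal LZ=0$ is equivalent to

$$
\begin{gathered}
V_{11}=0,\qquad U_{22}=0,\qquad X_1V_{12}+U_{12}S_2=0,\\
u_i=0\ \ (i\in I_+),\qquad z_i=0\ \ (i\notin I_+\cup I_0).
\end{gathered}\tag{6}
$$

These equations imply $U\bullet V\le0$. Since $Z\bullet\mathcal GZ=0$, we obtain

$$\sum_{i\in I_0}z_iu_i\ge0\quad\text{whenever }\mathcal LZ=0.\tag{7}$$

The following lemma shows that Lemma 3 is sharp, and that the quadratic form in (7) can be any positive definite form.

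**LEMMA 4.** *Let $K=K(n,m)\ge1$, and let $M\in S^K$ be positive definite. There is a strictly feasible pair (1) with a regular solution such that $X^*+S^*\succ0$ and $I_0=\{1,\dots,K\}$. Moreover, $Z\mapsto z_{I_0}$ is a bijection from $\ker\mathcal L$ onto $\mathbb R^K$, and $u_{I_0}=Mz_{I_0}$ on $\ker\mathcal L$.*

PROOF. Let $r$ attain the maximum in (3). Since $K\le r(n-r)$, there are $B_1,\dots,B_K\in\mathbb R^{r\times(n-r)}$ with $2B_i\bullet B_j=M_{ij}$. Let $I_+$ consist of $r(r+1)/2$ further indices, and let $\{\bar A_i:i\in I_+\}$ be a basis of $S^r$ that contains the identity. Set

$$A_i=\begin{bmatrix}0&B_i\\B_i^T&0\end{bmatrix}\ \ (i\le K),\qquad A_i=\begin{bmatrix}\bar A_i&0\\0&0\end{bmatrix}\ \ (i\in I_+),$$

with $b_i=\operatorname{tr}A_i$ for these indices. For any remaining index, set $A_i=I$ and $b_i=0$. Finally, put

$$X^*=\operatorname{diag}(I_r,0),\qquad S^*=\operatorname{diag}(0,I_{n-r}),\qquad C=S^*+\sum_{i\in I_+}A_i,$$

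and let $y^*$ be the indicator vector of $I_+$. This is a solution with $I_0=\{1,\dots,K\}$.

The $A_i$ with $i\in I_0\cup I_+$ are linearly independent, so a small perturbation of $X=I$ is strictly feasible for (P). For (D), lower to $1/2$ the entry of $y^*$ that belongs to $\bar A_i=I_r$, and make the zero entries slightly positive.

By (6), $\mathcal LZ=0$ means that $z_i=0$ for $i\notin I_0$, that $U_{11}=0$ and $U_{22}=0$, and that $U_{12}=\sum_{i\le K}z_iB_i$. This proves the assertions about $\ker\mathcal L$.

It remains to prove regularity. A null vector of an element of $\partial H(T^*)$ has the form $(Z,\mathcal GZ,0)$ with $\mathcal LZ=0$. For each $i\in I_0$ it satisfies $q_iz_i+p_iu_i=0$, where $(1-q_i)^2+(1-p_i)^2\le1$. The coefficients $p_i,q_i$ are nonnegative and not both zero, so $z_iu_i\le0$. Hence $z_{I_0}^TMz_{I_0}\le0$, and $Z=0$. □

REMARK. For $n,m\ge2$, the choice $r=\min\{\lfloor n/2\rfloor,\lfloor\sqrt{m/2}\rfloor\}$ gives $K\ge r^2$. Therefore

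$$\min\{n^2/9,\ m/8\}\le K\le\min\{n^2/4,\ m\}.$$

If $m/n\to\infty$ and $m/n^2\to0$, the choice $r=\lceil2m/n\rceil$ gives $K/(n+m)\to1$.

## 3. Periodic orbits of the damped Newton method

After rescaling by $\mu$, the weakly active constraints in Lemma 4 give rise to the mapping

$$f_M(z)=\big(\psi(z_i,(Mz)_i)\big)_i,\qquad\psi(w,d)=w+d-\sqrt{w^2+d^2+2}.$$

In this section we find $M\succ0$ for which Newton's method for $f_M$, with a small step size $t$, has a cycle. Cycles of an undamped nonsmooth Newton method were constructed in [2]. The use of cyclic shifts and Gram matrices to fit a problem to a cycle is borrowed from the study of first-order methods [8].

For a pair of reals $(w,d)$, put

$$e=\sqrt{w^2+d^2+2},\qquad p=e-d>0,\qquad q=e-w>0.$$

Then $\nabla\psi=(q,p)/e$, $e\psi=qw+pd-2$ and $\psi=w-p=d-q$. In particular, $\nabla f_M$ is invertible when $M\succ0$. The equation $z'=z-t\nabla f_M(z)^{-1}f_M(z)$ says that, for each $i$, the pairs $(w,d)=(z_i,(Mz)_i)$ and $(w',d')=(z_i',(Mz')_i)$ satisfy

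$$q\,\big(w'-(1-t)w\big)+p\,\big(d'-(1-t)d\big)=2t.\tag{8}$$

This relation does not involve $M$. We call a periodic sequence $(w_j,d_j)_{j\in\mathbb Z}$ a *scalar orbit* if all consecutive pairs satisfy (8). Shifting the index or exchanging $w$ and $d$ preserves scalar orbits. The constant sequence $(1,1)$ is a scalar orbit on which $\psi=0$.

We construct two further scalar orbits. The first supplies the positivity needed for $M\succ0$. The second has prescribed correlations, which will cancel those of the first. In this section, asymptotic statements refer to $t\to0$ and are uniform in all other parameters. A quantity is *negligible* if it is $O(\exp(-c/t))$ for an absolute constant $c>0$. Sums without limits run over one period.

**LEMMA 5.** *For every sufficiently small $t>0$, there is a scalar orbit of period $J=O(t^{-1}\log(1/t))$ with $\sum_j\psi(w_j,d_j)^2\le t^3$, such that the function*

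$$\Gamma(s)=\sum_j(w_jd_{j+s}+w_{j+s}d_j)$$

*satisfies*

$$\Gamma(s)=O(t^{-5}),\qquad\Gamma(0)=-(6+o(1))t^{-2},\qquad\Gamma(0)-\Gamma(1)=2+o(1).$$

PROOF. For $w>0$, substitute $(Lw,d/L)$ and $(Lw',d'/L)$ in (8). With $\tau=L^{-2}$ and $\bar e=(w^2+2\tau+\tau^2d^2)^{1/2}$, the result is

$$\frac{2+\tau d^2}{\bar e+w}\big(w'-(1-t)w\big)+(\bar e-\tau d)\big(d'-(1-t)d\big)=2t.\tag{9}$$

Let $J$ be the least integer with $\Lambda:=(1-t)^{1-J}\ge3/t$. Put $w_j=(1-t)^{-2j}$ for $0\le j<J$, extend this sequence periodically, and let $\lambda_j=w_{j+1}/w_j$.

First take $\tau=0$. The equations (9) then form a linear system for the periodic sequence $(d_j)$. Its linear part $(d_j)\mapsto\big(w_j(d_{j+1}-(1-t)d_j)\big)$ is invertible. In terms of $v_j=1-w_jd_j$, the system is

$$v_{j+1}=(1-t)\lambda_jv_j+(\lambda_j-1)^2.$$

Thus $v_j=(1-t)^{-j}(v_0+O(t))$ for $0\le j<J$. Since $\lambda_{J-1}=\Lambda^{-2}$, the last equation gives $v_0=1+O(t)$. Consequently,

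$$v_{J-1}=(3+o(1))t^{-1},\qquad\sum_jv_j=(3+o(1))t^{-2}.$$

This gives the estimate for $\Gamma(0)=2J-2\sum_jv_j$. We also have $1\le w_j=O(t^{-2})$ and $d_j=O(t^{-1})$, so $\Gamma(s)=O(t^{-5})$. Finally,

$$\Gamma(0)-\Gamma(1)=\sum_j(w_{j+1}-w_j)(d_{j+1}-d_j)=\sum_j(\lambda_j-1)\big(tv_j-(\lambda_j-1)\big).$$

For $0\le j\le J-2$ we have $\lambda_j-1=2t+O(t^2)$, and these terms add up to $6+o(1)$. The term $j=J-1$ equals $-4+o(1)$.

Now fix $t$ and the $w_j$. By the implicit function theorem, the solution $(d_j)$ of (9) continues to small $\tau>0$. The rescaling does not change the products $w_id_j$, and $\psi(Lw_j,d_j/L)\to0$ as $L\to\infty$. A sufficiently large $L$ therefore gives the required orbit. □

**LEMMA 6.** *Let $t>0$ be sufficiently small, let $N\in[t^{-2},2t^{-2}]$ be an even integer, and let $\omega\in[t^2,t^{-3}]$. Suppose that $\gamma_0,\dots,\gamma_N$ satisfy*

$$\gamma_0=0,\qquad\gamma_1=1+t,\qquad|\gamma_s|\le t^{-6},\qquad\gamma_s=0\ \text{ for }s>N/2.$$

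*Then there is a scalar orbit of period $N$ such that*

$$\sum_j\psi(w_j,d_j)^2=\omega,\qquad w_0\ge\exp(1/(2t)),\qquad|w_1|\le t^{-2},$$

*and $\sum_jw_jd_{j+s}-\gamma_s$ is negligible for $0\le s\le N$.*

PROOF. Write $\langle w\rangle=(w^2+2)^{1/2}$. When $d=d'=0$, relation (8) becomes $w'=\Phi(w):=w+t\langle w\rangle$. For $|x|\le t^{-2}$, define $x_1=x$ and $x_{j+1}=\Phi(x_j)$. Since $\Phi(w)\ge w+t\max\{1,|w|\}$, this sequence exceeds $1$ after $O(t^{-1}\log(1/t))$ steps. It then grows by a factor of at least $1+t$ per step. As $\langle\cdot\rangle$ is $1$-Lipschitz, we obtain

$$x_N\ge(1+t)^{0.9N},\qquad\langle x_j\rangle\le(1+t)^{j-1}\langle x\rangle.\tag{10}$$

For $\xi\in[1/2,2]$, put $P=\xi x_N$, so that $P\ge\exp(1/(2t))$. Set $w_0=P$, $d_0=0$ and $w_1=x$, and determine $d_1$ from (8):

$$d_1=\frac{2t+(\langle P\rangle-P)\big((1-t)P-x\big)}{\langle P\rangle}.$$

Then $Pd_1-\gamma_1$ is negligible. Put

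$$d_j=\frac1P\Big(\gamma_j-\frac{\gamma_{j-1}}{1+t}\Big)\qquad(2\le j\le N),$$

and determine $w_2,\dots,w_N$ successively from (8). All these numbers depend continuously on $(x,\xi)$. We have $d_j=0$ for $j\ge N/2+2$, and $\delta:=\max_j|d_j|\le2t^{-6}/P$.

We claim that

$$(w_j-x_j)/\langle x_j\rangle\quad\text{is negligible for }1\le j\le N.\tag{11}$$

Let $\theta(w)=\operatorname{arsinh}(w/\sqrt2)$, so that $\theta'(w)=1/\langle w\rangle$ and $\langle w\rangle=\sqrt2\cosh\theta(w)$. The identity

$$\langle\Phi(w)\rangle^2=(\langle w\rangle+tw)^2+2t^2$$

shows that $\Phi$ is nonexpansive in the coordinate $\theta$. In (8) we have $1/q\le e$, $p\le2e$ and $0\le e-\langle w\rangle\le|d|$. It follows that

$$w_{j+1}-\Phi(w_j)=O(\delta\langle w_j\rangle^2).$$

The left side vanishes for $j\ge N/2+2$. For $j\le N/2+1$, the number $\delta\langle x_j\rangle$ is negligible by (10). As long as $|\theta(w_j)-\theta(x_j)|\le1$, we have $\langle w_j\rangle\le3\langle x_j\rangle$, and so $\theta(w_{j+1})-\theta(\Phi(w_j))$ is negligible. By nonexpansiveness, these errors accumulate at most additively over the $N$ steps. Induction shows that $\theta(w_j)-\theta(x_j)$ is negligible for all $j$, which proves (11).

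We now choose $(x,\xi)$. By (11), $w_N-P$ is positive for $\xi=1/2$ and negative for $\xi=2$. Consider also $\sum_{j=1}^N\psi(w_j,d_j)^2-\omega$. For $x=-t^{-2}$ it is positive, because $\psi(w_1,d_1)<w_1$. For $x=t^{-2}$, we have

$$w_j\ge\frac{(1+t)^{j-1}}{2t^2},\qquad|\psi(w_j,d_j)|\le\frac1{w_j}+2\delta.$$

The sum of squares is then $O(t^3)$, and the difference is negative. Thus each of our two continuous functions has opposite signs on its own pair of opposite sides of the rectangle. By the Poincaré–Miranda theorem [11], they have a common zero. There $(w_N,d_N)=(w_0,d_0)$, so we obtain a scalar orbit with the required sum of squares.

It remains to compute the correlations. For $N/2+2\le j<N$ we have $0\le w_{j+1}-(1+t)w_j\le2t$, and hence $w_j=P(1+t)^{j-N}+O(1)$. For $1\le j\le N/2+1$, both $w_j/P$ and $(1+t)^{j-N}$ are negligible, by (10) and (11). Thus $w_j/P-(1+t)^{j-N}$ is negligible for all $1\le j\le N$.

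Let $1\le s\le N$. In the sum $\sum_{i=1}^Nw_{i-s}d_i$, a nonzero term with $i>s$ has $1\le i-s\le N/2$ and is negligible. Up to a negligible error, the remaining terms add up to

$$\sum_{i=1}^s(1+t)^{i-s}\Big(\gamma_i-\frac{\gamma_{i-1}}{1+t}\Big)=\gamma_s.$$

The case $s=0$ is the same as $s=N$. □

**LEMMA 7.** *Let $t>0$ be sufficiently small, let $K\ge9t^{-2}$ be an integer, and let $\omega_0\in[3t^2,t^{-3}]$. There are a positive definite $M\in S^K$ and a periodic sequence $(z^j)$ in $\mathbb R^K$ such that, for every $j$:*

(i) $z^{j+1}=z^j-t\nabla f_M(z^j)^{-1}f_M(z^j)$;

(ii) $\|f_M(z^j)\|^2=\omega_0$;

(iii) *some index $i$ satisfies $z_i^j\ge\exp(1/(2t))$ and $|z_i^{j+1}|\le t^{-2}$.*

PROOF. Take the orbit of Lemma 5, and let $\omega_1\le t^3$ be its sum of squares. Let $N$ be the least multiple of $2J$ with $N\ge t^{-2}$, so that $N=(1+o(1))t^{-2}$. Put

$$a=-\Gamma(1)-1-t=(6+o(1))t^{-2}.$$

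Define $\gamma_s=-a-\Gamma(s)$ for $1\le s<N/2$, $\gamma_{N/2}=(-a-\Gamma(N/2))/2$, and $\gamma_s=0$ otherwise. Then $\gamma_1=1+t$. Since $\Gamma$ is even and $N$-periodic,

$$\Gamma(s)+\gamma_s+\gamma_{N-s}=-a\qquad(0<s<N).\tag{12}$$

Apply Lemma 6 with these numbers and $\omega=\omega_0/2-\omega_1$.

Form a list of $K$ scalar orbits as follows. Take the $J$ shifts of the first orbit and the $N$ shifts of the second. Take all of these again with $w$ and $d$ exchanged. Complete the list with $h=K-2J-2N$ constant orbits $(1,1)$. Note that $h\ge(7-o(1))t^{-2}>a$.

Let $z^j$ and $u^j$ collect the first and second components of these orbits at time $j$. Put $\mathcal Z=[z^1,\dots,z^N]$ and $\mathcal U=[u^1,\dots,u^N]$. The matrix $\mathcal Z^T\mathcal U$ is exactly symmetric, because the list is invariant under the exchange. Up to negligible errors, its off-diagonal entries equal $h-a$ by (12), and its diagonal entries equal $h+\Gamma(0)$. Since $\Gamma(0)+a=1+o(1)$,

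$$\mathcal Z^T\mathcal U=(h-a)\mathbf 1\mathbf 1^T+(1+o(1))I+\text{a negligible matrix}\ \succ0.$$

Let $\Pi$ be the orthogonal projector onto $\ker\mathcal Z^T$, and define

$$M=\mathcal U(\mathcal Z^T\mathcal U)^{-1}\mathcal U^T+\Pi.$$

Then $M\succeq0$ and $M\mathcal Z=\mathcal U$. If $v^TMv=0$, then $v$ lies in the range of $\mathcal Z$ and $\mathcal U^Tv=0$, which forces $v=0$. Thus $M\succ0$.

Assertion (i) follows from (8). All phases of both orbits are present at every time, so $\|f_M(z^j)\|^2=2\omega_1+2\omega=\omega_0$. Assertion (iii) follows from the passage from $w_0$ to $w_1$ in Lemma 6. □

## 4. The algorithm and its rate of convergence

We recall the algorithm of [17], with stopping tolerance zero. Its parameters are $\beta>1$ and $\sigma,\alpha_1,\alpha_2\in(0,1)$. We call $T$ *admissible* if $T\in\mathcal N(\beta)$ and $D=G(W)$.

STEP 0. Take an admissible point $T^0$, and put $k=0$.

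STEP 1 (Predictor step). Solve $\nabla H(T^k)(\Delta Y,\Delta\mu)=-H(T^k)$, and put $Y^+=Y^k+\Delta Y$. Test the inequality

$$|||H(Y^+,\nu)|||\le\beta\nu\tag{13}$$

for $\nu=\mu_k,\alpha_1\mu_k,\alpha_1^2\mu_k,\dots$ until it first fails. If it fails at the first or second value, put $\widehat T^k=T^k$. Otherwise put $\widehat T^k=(Y^+,\nu)$, with the last value of $\nu$ that passed.

STEP 2 (Corrector step). Solve

$$\nabla H(\widehat T^k)\Delta T=-H(\widehat T^k)+\big(0,\,0,\,|||H(\widehat T^k)|||/\beta\big).$$

Let $\eta_k$ be the largest $\eta\in\{1,\alpha_2,\alpha_2^2,\dots\}$ for which

$$|||H(\widehat T^k+\eta\Delta T)|||\le\big[1-\sigma(1-1/\beta)\eta\big]\,|||H(\widehat T^k)|||.\tag{14}$$

Put $T^{k+1}=\widehat T^k+\eta_k\Delta T$, increase $k$ by one, and return to Step 1.

REMARK. By [17, Lemma 7], all $T^k$ and $\widehat T^k$ are admissible. By [17, Lemma 8], $\mu_k\to0$ whenever $\{T^k\}$ has an accumulation point. Since $\mu_{k+1}=(1-\eta_k)\widehat\mu_k+\eta_k|||H(\widehat T^k)|||/\beta$, we also have

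$$\widehat\mu_k/\beta\le\mu_{k+1}\le\widehat\mu_k\le\mu_k.\tag{15}$$

We begin with two-sided estimates for the predictor point.

**LEMMA 8.** *Let $T^*=(Y^*,0)$ be a regular solution of nullity $\ell$.*

(i) *There is $c>0$ such that, for every admissible $T=(Y,\mu)$ sufficiently near $T^*$ and all $0<\nu\le\mu$, the predictor point $Y^+$ computed at $T$ satisfies*

$$|||H(Y^+,\nu)|||=\sqrt{1+2\ell}\;\nu+O(\mu^2),\qquad|||H(Y^+,\nu)|||\ge c\mu^2.\tag{16}$$

(ii) *If an iterate $T^k$ is sufficiently near $T^*$, then all later iterates are within $O(\mu_k)$ of $T^*$, and they converge to $T^*$.*

PROOF. (i) Lemma 2 and $T\in\mathcal N(\beta)$ give $T-T^*=O(\mu)$. By (5), $Y^+-Y^*=O(\mu^2)$. Since $W^*D^*=0$, the eigenvalues of $\phi(Y^*,\nu)$ are $\lambda-(\lambda^2+2\nu^2)^{1/2}$, where $\lambda$ runs through the eigenvalues of $W^*+D^*$. Exactly $\ell$ of them equal $-\sqrt2\nu$, and the others are $O(\nu^2)$. As $H$ is Lipschitz, the first estimate follows.

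For the second, put $E=(W^2+D^2+2\mu^2I)^{1/2}$. Homogeneity gives $\nabla\phi(T)T=\phi(T)$. Adding the predictor equation, we obtain $\nabla\phi(T)(Y^+,0)=0$, that is,

$$L_{E-W}[W^+]+L_{E-D}[D^+]=0.$$

Taking traces gives $(E-W)\bullet W^++(E-D)\bullet D^+=0$. The square root is operator monotone, so for some $c'>0$,

$$E-W\succeq(W^2+2\mu^2I)^{1/2}-W\succeq c'\mu^2I,$$

and likewise $E-D\succeq c'\mu^2I$. For the same reason, $R=\phi(Y^+,\nu)$ satisfies $W^+-R\succeq0$ and $D^+-R\succeq0$. Therefore

$$
\begin{aligned}
-(2E-W-D)\bullet R&=(E-W)\bullet(W^+-R)+(E-D)\bullet(D^+-R)\\
&\ge c'\mu^2\operatorname{tr}(W^++D^+-2R).
\end{aligned}
$$

As $T\to T^*$, the trace tends to $\operatorname{tr}(W^*+D^*)$. This is positive, because $\ell\le K<n+m$ by Lemma 3. Hence $\|R\|\ge c\mu^2$.

(ii) By Lemma 2, an admissible point near $T^*$ is within $O(\mu)$ of $T^*$, and both Newton steps there have length $O(\mu)$. Since $\mu$ never increases, induction shows that the iterates stay in the neighborhood of Lemma 2. They are therefore bounded, so the smoothing parameter tends to zero and the iterates tend to $T^*$. □

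**THEOREM 9.** *Suppose that a regular solution $T^*$ of nullity $\ell$ is an accumulation point of $\{T^k\}$. Then $T^k\to T^*$, and the following statements hold for all large $k$.*

(i) *If $\beta^2>1+2\ell$, and in particular if $\beta^2>1+2K(n,m)$, then $c_1\mu_k^2\le\mu_{k+1}\le c_2\mu_k^2$ for some constants $c_1,c_2>0$.*

(ii) *If $\beta^2<1+2\ell$, then $\widehat T^k=T^k$ and $\mu_{k+1}\ge\mu_k/\beta$. If $T^0$ is sufficiently near $T^*$, this holds for every $k\ge0$.*

PROOF. Convergence follows from Lemma 8(ii). In case (i), (16) gives constants $c_3,c_4>0$ such that (13) holds for $c_3\mu_k^2\le\nu\le\mu_k$ and fails for $\nu<c_4\mu_k^2$. Thus $c_4\mu_k^2\le\widehat\mu_k\le c_3\mu_k^2/\alpha_1$. In case (ii), (16) shows that (13) already fails at $\nu=\mu_k$. Now apply (15) and Lemma 3. □

The bound in Theorem 9(ii) leaves room for very fast linear convergence when $\beta$ is large. To show that convergence can in fact be slow, we rescale the corrector step.

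Let $T^*$ be regular with $X^*+S^*\succ0$. Write $W=W^*+\mu Z$ and $D=G(W)$, and define

$$F(Z,\mu)=\frac{\phi(W,D,\mu)}{\mu},\qquad g(Z,\mu)=\sqrt{1+\|F(Z,\mu)\|^2}.$$

Then $|||H(T)|||=\mu g$. The entries of $F$ indexed by $I_0$ are exactly $\psi(z_i,u_i)$, in the notation of (6). The other blocks of $\phi$ are analytic, are even in $\mu$, and vanish at $T^*$. Hence $F$ extends analytically across $\mu=0$, where those other blocks equal $\mathcal LZ$. For $\mu>0$, the partial derivative $F_Z$ is the derivative of $W\mapsto\phi(W,G(W),\mu)$. Its inverse is bounded by Lemma 2, so $F_Z(Z,0)$ is invertible too.

In these coordinates the corrector equation reads

$$\delta\mu=(g/\beta-1)\mu,\qquad F_Z\,\delta Z=-(g/\beta)F-F_\mu\,\delta\mu,$$

with $\Delta W=Z\,\delta\mu+\mu\,\delta Z$. A step of size $\eta$ therefore leads to

$$\Psi_\eta(Z,\mu)=\Big(Z+\frac\eta\rho\,\delta Z,\ \rho\mu\Big),\qquad\rho=1-\eta+\frac{\eta g}\beta.\tag{17}$$

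The test (14) becomes

$$\rho\,g(\Psi_\eta(Z,\mu))\le\big[1-\sigma(1-1/\beta)\eta\big]\,g(Z,\mu).\tag{18}$$

The mapping $\Psi_\eta$ is also analytic across $\mu=0$, and

$$\Psi_\eta(Z,0)=\big(Z-tF_Z^{-1}F,\ 0\big),\qquad t=\frac{\eta g}{\beta\rho}.\tag{19}$$

If $g\le\beta$, then $g/\beta\le\rho\le1$, and so $\eta g/\beta\le t\le\eta$.

**THEOREM 10.** *There is a constant $c_0$, depending only on $\sigma$ and $\alpha_2$, with the following property. Let $K=K(n,m)$ and $1<\beta<\sqrt{1+2K}$. Then there are a strictly feasible pair (1), a regular solution $T^*$ of nullity $K$ with $X^*+S^*\succ0$, and admissible starting points arbitrarily near $T^*$, for which $T^k\to T^*$ and*

$$\mu_{k+1}\ge\max\Big\{\frac1\beta,\ 1-\frac{c_0}{\sqrt K}\Big\}\,\mu_k\qquad\text{for all }k\ge0.$$

*In particular, if $K\ge4c_0^2$, then $|||H(T^k)|||\le\varepsilon$ requires $k\ge\dfrac{\sqrt K}{2c_0}\log\dfrac{\mu_0}\varepsilon$.*

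PROOF. We use the problem of Lemma 4 with a suitable $M$. For every admissible start sufficiently near $T^*$, Lemma 8 and Theorem 9(ii) show that $T^k\to T^*$, that the predictor is always rejected, and that $\mu_{k+1}\ge\mu_k/\beta$.

This already suffices if $\beta-1<K^{-1/2}$, or if $K$ is bounded in terms of $\sigma$ and $\alpha_2$, provided that $c_0$ is large enough. In these cases take $M=I$. The element $Z\in\ker\mathcal L$ with $z_{I_0}=\mathbf 1$ has $F(Z,0)=0$, so $(Z,\mu)$ is admissible for all small $\mu>0$. From now on, assume that $K$ is large and $\beta-1\ge K^{-1/2}$.

We first construct a cycle at $\mu=0$. Put

$$g_0=1+\tfrac12(1-\sigma)(\beta-1),$$

so that $(1-\sigma)/2\le g_0/\beta<1$. Let $\rho(\eta)$ and $t(\eta)$ be given by (17) and (19) with $g=g_0$. Let $\eta$ be the smallest of the numbers $1,\alpha_2,\alpha_2^2,\dots$ with $t(\eta)\ge3/\sqrt K$, and write $t=t(\eta)$. Since $t(\alpha_2\eta)<3/\sqrt K$,

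$$\frac3{\sqrt K}\le t\le\eta\le\frac6{\alpha_2(1-\sigma)\sqrt K}.\tag{20}$$

The number $\omega_0=g_0^2-1$ lies between $(1-\sigma)K^{-1/2}$ and $2K$. For large $K$ it therefore lies in $[3t^2,t^{-3}]$, and Lemma 7 applies.

Take $M$ and $(z^j)$ from that lemma, and let $N$ be the period. Let $Z^j\in\ker\mathcal L$ correspond to $z^j$ as in Lemma 4. At a point of $\ker\mathcal L$, the Newton direction of $F(\cdot,0)$ lies in $\ker\mathcal L$ and corresponds to the Newton direction of $f_M$. Hence

$$g(Z^j,0)=g_0,\qquad\Psi_\eta(Z^j,0)=(Z^{j+1},0).$$

We next check that the line search selects $\eta$. At $(Z^j,0)$, the step $\eta$ satisfies (18) strictly, because $\beta-g_0>\sigma(\beta-1)$. Let $\eta'\in[\eta/\alpha_2,1]$ be an earlier trial step. Since $\rho(\cdot)$ is decreasing, $t(\eta')/t\ge1/\alpha_2$. At the trial point, the coordinate in Lemma 7(iii) is therefore at most

$$t^{-2}-(1/\alpha_2-1)\big(\exp(1/(2t))-t^{-2}\big).$$

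By (20), this is less than $-\beta$ for large $K$. Since $\psi(w,d)<w$, it follows that $g(\Psi_{\eta'}(Z^j,0))>\beta$. As $\rho(\eta')\ge g_0/\beta$, the left side of (18) exceeds $g_0$, so the test fails strictly.

These finitely many strict inequalities, and the inequality $g<\beta$, persist near the points $(Z^j,0)$. At all sufficiently close points with $\mu>0$, one iteration of the algorithm is thus exactly $\Psi_\eta$.

It remains to find an orbit with $\mu>0$ that stays near the cycle. We use the sequence-space argument for the stable manifold theorem [9]. The mapping $\Psi=\Psi_\eta^N$ fixes $\zeta^*=(Z^0,0)$. Let $B=\nabla\Psi(\zeta^*)$, and let $\pi$ be the linear functional $(Z,\mu)\mapsto\mu$. By (17), $\pi B=\rho(\eta)^N\pi$.

Choose $\vartheta\in(\rho(\eta)^N,1)$ that is not the modulus of an eigenvalue of $B$. Let $\mathcal E$ be the spectral subspace for the eigenvalues of modulus less than $\vartheta$, and let $Q$ be its spectral projector. The functional $\pi$ vanishes on $\ker Q$, so there is $v\in\mathcal E$ with $\pi v=1$.

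Let $\mathcal B$ be the Banach space of sequences $(\zeta_i)_{i\ge0}$ with finite norm $\sup_i\vartheta^{-i}|||\zeta_i|||$. The mapping

$$(\zeta_i)\longmapsto\Big(\big(\zeta^*+\zeta_{i+1}-\Psi(\zeta^*+\zeta_i)\big)_{i\ge0},\ Q\zeta_0\Big)\in\mathcal B\times\mathcal E$$

is continuously differentiable near zero. Its derivative at zero is invertible: the linear recurrence is solved forwards on $\mathcal E$ and backwards on $\ker Q$, by convergent geometric series. Apply the inverse function theorem with the right side $(0,\tau v)$ for small $\tau>0$. We obtain an orbit $(\zeta^*+\zeta_i)$ of $\Psi$ with

$$\zeta_0=\tau v+o(\tau),\qquad\zeta_i=O(\tau\vartheta^i).$$

Its initial smoothing parameter is $\mu_0=\tau+o(\tau)>0$. The corresponding orbit of $\Psi_\eta$ stays within $O(\tau)$ of the cycle, and so it is generated by the algorithm. Its starting point $T^0$ tends to $T^*$ as $\tau\to0$.

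Along this orbit, (17) gives $\mu_{k+1}\ge(1-\eta)\mu_k$, and (20) gives the stated bound. The last assertion follows from $|||H(T^k)|||\ge\mu_k$ and $\log(1-x)\ge-2x$ for $0\le x\le1/2$. □

REMARK. Besides regularity and (2), [17, Theorem 10] assumes that $2\beta\mu_0$ is smaller than the least eigenvalues of $\widetilde W$ and $G(\widetilde W)$ for some $\widetilde W$. Our problem is strictly feasible and $\mu_0$ is arbitrarily small, so this assumption holds. The width condition is the only hypothesis that the example violates.

Our last result limits how slow such examples can be.

**THEOREM 11.** *Suppose that $T^k\to T^*$, where $T^*$ is a regular solution of nullity $\ell$ with $X^*+S^*\succ0$, and that $1<\beta<\sqrt{1+2\ell}$. Then, for all large $k$,*

$$|||H(T^{k+1})|||\le\Big[1-\frac{\alpha_2\sigma(1-\sigma)(\beta-1)^2}{12\beta\ell}\Big]\,|||H(T^k)|||.$$

*In particular, for this class of solutions, the order $K^{-1/2}$ in Theorem 10 is best possible when $K$ is large and $\beta$ is at least a fixed positive multiple of $\sqrt K$.*

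PROOF. Put $\eta_*=(1-\sigma)(\beta-1)/(12\ell)$. Since $\beta-1<\sqrt{2\ell}$, we have $\eta_*<1/(8\sqrt\ell)$. Let $\eta$ be the power of $\alpha_2$ in $(\alpha_2\eta_*,\eta_*]$. The predictor is eventually rejected, so by (14) it suffices to prove that $\eta_k\ge\eta$ for large $k$. The rescaled iterates are bounded by Lemma 2. By compactness, it is enough to show that $\eta$ satisfies (18) strictly at every $(Z,0)$ with $g\le\beta$.

The full Newton point $\widetilde Z=Z-F_Z^{-1}F$ lies in $\ker\mathcal L$. For $i\in I_0$, denote the pairs $(z_i,u_i)$ belonging to $Z$ and $\widetilde Z$ by $(w,d)$ and $(\tilde w,\tilde d)$. With $e,p,q$ as in Section 3,

$$q\tilde w+p\tilde d=2,\qquad pq=1+\tfrac12\psi(w,d)^2\ge1.$$

Thus $\chi_i:=1-\tilde w\tilde d\ge0$, and (7) gives $\sum_i\chi_i\le\ell$. If $\tilde w<0$, then $\tilde d>q|\tilde w|/p$, and so

$$\tilde w^2\le\ell p/q\le\ell p^2\le4\ell e^2.$$

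By symmetry, both $\tilde w$ and $\tilde d$ are at least $-2e\sqrt\ell$. The step $t$ in (19) satisfies $t\le\eta<1/(8\sqrt\ell)$. Hence

$$\bar e:=(1-t)e+t(\tilde w+\tilde d)\ge\tfrac38e>\tfrac12.$$

Let primes denote values at the new point $(1-t)Z+t\widetilde Z$. Expanding, and using $w\tilde w+d\tilde d+2=e(\tilde w+\tilde d)$, we obtain

$$e'^2=\bar e^2+2t^2\chi_i,\qquad\psi'=(1-t)\psi-(e'-\bar e).$$

It follows that $|\psi'-(1-t)\psi|\le2t^2\chi_i$. The other blocks of $F(\cdot,0)$ are linear, so $\|F'-(1-t)F\|\le2\ell t^2$. Therefore $g'\le(1-t)g+t+2\ell t^2$. Since $\rho(1-t)=1-\eta$ and $\rho t=\eta g/\beta$,

$$\rho g'\le\Big[1-\eta+\frac\eta\beta(1+2\ell t)\Big]g<\big[1-\sigma(1-1/\beta)\eta\big]g.$$

The last inequality holds because $2\ell t<(1-\sigma)(\beta-1)$. This proves the estimate, and the final assertion follows from $\ell\le K$. □
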